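# THE ERROR OF WEIGHTED SUMS FOR NONCONVEX VECTOR-VALUED CRITERIA ON NETWORKS

Claude

*Autonomous unpublished manuscript*

## Introduction

A problem with several criteria is usually attacked by minimizing positively weighted sums of them. Da Cunha and Polak [1], extending [2], justified this practice for regular, locally compact convex problems. Their maximum principle needs no convexity, but their scalarization theorems do. This leaves open how much is lost when weights are applied to a nonconvex problem.

For sums of uncoupled terms, the Shapley–Folkman lemma bounds the loss independently of the number of terms [3], [4]. References [5], [6] contain recent refinements, and [7], [8] give sharp bounds in the maximum norm. The parts of a dynamical system or a network, however, are coupled.

In this paper we determine how the loss depends on the coupling. We consider $p\ge2$ criteria which are sums of bounded local costs on $n$ sites, and we assume that feasible decisions can be patched together at a price proportional to the coupling that is cut. The loss, or *gap*, measures how far a Pareto solution can be from minimizing its most favorable weighted sum. We prove the following.

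1. For every network and every $p\ge2$, the worst gap equals an explicit expander packing number, up to a factor $O(\log np)$ (Theorem 1). For fixed $p$, weighted sums are asymptotically exact precisely when no fixed fraction of the network is an expander.
2. On graphs of bounded degree, with $p$ fixed, the gap stays bounded if and only if the pathwidth does (Theorem 3).
3. On the graphs of degree at most $\Delta$ in an infinite minor-closed class, with $\Delta\ge4$ fixed and $n\ge p^2$, the worst gap has one of exactly five orders: $\sqrt p$, $p$, $p\log n$, $\sqrt{pn}$ or $n$ (Theorem 4). We also find the order on grids (Theorem 2).

Several devices in the proofs are borrowed. Splicing along a line goes back to [9], [10], [11], and the upper bound for paths is a short adaptation of those arguments. Dyadic halving is from [12], and Hadamard matrices give the classical lower bound in [7]. Separators balancing several weights appear in [13]. Alternate refinement and linear-algebraic reduction is used for intervals in [14]. The relation between separators and expanding subgraphs is in [15], and the logarithmic isoperimetry of binary trees is in [16]. To our knowledge, the two-sided estimate for coupled problems and the resulting classification are new.

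## I. The Basic Problem and a Two-Sided Estimate

Let $p\ge2$. We order $E^p$ componentwise, write $\|\cdot\|$ for the maximum norm, and put $\mathbf 1=(1,\dots,1)$. Let $\Lambda$ be the set of vectors in $E^p$ with strictly positive components of sum one.

**Definition 1:** A *network* $\mathcal N$ consists of a set $V$ of $n$ sites, masses $\pi_v>0$, and couplings $\kappa_{uv}=\kappa_{vu}\ge0$ for $u\ne v$, with $\sum_u\kappa_{uv}\le\pi_v$. We write $\pi(S)=\sum_{v\in S}\pi_v$. For a map $\sigma$ defined on a subset of $V$, $\operatorname{cut}(\sigma)$ is the sum of $\kappa_{uv}$ over the unordered pairs in its domain with $\sigma(u)\ne\sigma(v)$. The cut of a partition is defined in the same way.

**Definition 2:** A *problem on* $\mathcal N$ consists of a nonempty set $A$ and a criterion $h=\sum_v c_v$, where $c_v:A\to E^p$, such that

(i) $\|c_v(x)\|\le\pi_v$ for all $v$ and $x$;

(ii) for every map $\sigma:V\to A$, called a *patchwork*, there is an $x\in A$ with

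$$h(x)\le F(\sigma):=\sum_v c_v(\sigma(v))+\operatorname{cut}(\sigma)\mathbf 1. \tag{1}$$

No convexity, continuity or linear structure is assumed.

**Example:** Let $A=\prod_vX_v$ for arbitrary nonempty sets $X_v$, and let

$$h(x)=\sum_v a_v(x_v)+\sum_{\{u,v\}}b_{uv}(x_u,x_v),\qquad \|a_v\|\le\pi_v/2,\quad 0\le b_{uv}\le\kappa_{uv}\mathbf 1. \tag{2}$$

Put $c_v=a_v+\frac12\sum_ub_{uv}$. Given $\sigma$, let $x_v$ be the $v$-th coordinate of $\sigma(v)$. Only the terms belonging to cut pairs differ in $h(x)$ and $\sum_vc_v(\sigma(v))$, so (1) holds. After constants are added, every sum of bounded terms in at most two variables has the form (2) on a suitable network. Examples with differential equations as constraints are given in Section II.

**Basic Problem:** Find $\hat x\in A$ such that $x\in A$ and $h(x)\le h(\hat x)$ imply $h(x)=h(\hat x)$.

Let $L$ be the set of these Pareto solutions, and let $P(\lambda)$ be the problem of minimizing $\langle\lambda,h\rangle$ on $A$.

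**Definition 3:** The *gap* of a problem is

$$\sup_{\hat x\in L}\ \inf_{\lambda\in\Lambda}\Big[\langle\lambda,h(\hat x)\rangle-\inf_{x\in A}\langle\lambda,h(x)\rangle\Big],$$

or zero if $L$ is empty. We denote by $\Gamma_p(\mathcal N)$ the supremum of the gaps of all problems on $\mathcal N$ with $p$ criteria.

**Definition 4:** The *conductance* $\phi(H)$ of a nonempty set $H\subset V$ is the minimum of

$$\frac1{\pi(S)}\sum_{u\in S,\ v\in H\setminus S}\kappa_{uv}$$

over nonempty $S\subset H$ with $\pi(S)\le\pi(H)/2$. For a single site, $\phi=\infty$. The *packing number* is

$$\tau_p(\mathcal N)=\max\sum_{i=1}^r\eta_i\,\pi(H_i), \tag{3}$$

where the maximum is over $r\le p$ disjoint nonempty sets $H_i$ and numbers $0\le\eta_i\le\phi(H_i)$ with $\sum\eta_i^2\le1$.

Clearly $\tau_p\le\pi(V)$. Taking single sites for the $H_i$ shows that

$$\sum_{v\in S}\pi_v^2\le\tau_p^2\quad\text{whenever }|S|\le p. \tag{4}$$

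Without coupling, $\tau_p$ is the Euclidean norm of the $p$ largest masses, which is the form of the Shapley–Folkman–Starr bound [3].

**Definition 5:** A number $\gamma\ge0$ is a *rounding bound* for $\mathcal N$ if the following holds for every problem on $\mathcal N$ with $p$ criteria. For each finite $A_0\subset A$ and each $y\in\operatorname{co}h(A_0)$, some $\sigma:V\to A_0$ satisfies $F(\sigma)\le y+\gamma\mathbf 1$.

**Lemma 1:** Let $\gamma$ be a rounding bound. Then $\Gamma_p(\mathcal N)\le\gamma$. If $h(A)$ is compact, then for every $x\in A$ and $\varepsilon>0$ there are a $\lambda\in\Lambda$ and a patchwork $\sigma$ of at most $p$ solutions of $P(\lambda)$ with $F(\sigma)\le h(x)+(\gamma+\varepsilon)\mathbf 1$.

**Proof:** Let $\hat x\in L$. By (1), no point of $\operatorname{co}h(A)$ is smaller than $h(\hat x)-\gamma\mathbf 1$ in every component. Separation gives a $\lambda\in\overline\Lambda$ with $\langle\lambda,h(x)\rangle\ge\langle\lambda,h(\hat x)\rangle-\gamma$ for all $x\in A$. Since $h$ is bounded, the bracket in Definition 3 is continuous in $\lambda$. This proves the first claim.

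For the second, choose a Pareto point $y_0\le h(x)$ of the compact convex set $\operatorname{co}h(A)$. By the density theorem of [2], there is a point $y$ with $\|y-y_0\|\le\varepsilon$ which minimizes some $\langle\lambda,\cdot\rangle$, $\lambda\in\Lambda$, on this set. By Carathéodory's theorem in the supporting hyperplane, $y$ is a convex combination of the costs of at most $p$ solutions of $P(\lambda)$. Now apply Definition 5. ∎

To obtain rounding bounds we use *mixed patchworks*. A mixed patchwork is a partition of $V$ into blocks $B$, each carrying a probability vector $\alpha_B$ on $A_0$. Its *mean* is

$$\mu=\sum_B\sum_{x\in A_0}\alpha_B(x)\sum_{v\in B}c_v(x).$$

A block is *pure* if $\alpha_B$ is concentrated at one point, and *mixed* otherwise. When a block is split, its parts inherit its probability vector, so the mean is unchanged. The next statement is the Shapley–Folkman lemma.

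**Lemma 2:** The vectors on the mixed blocks can be changed, without changing the mean, so that at most $p$ blocks remain mixed.

**Proof:** Suppose $p+1$ blocks are mixed. In each, consider a transfer of probability between two points of its support. The effects of these transfers on $\mu$ are linearly dependent. Move along a dependence until some positive probability becomes zero. The total size of the supports decreases, so repetition of this step terminates. ∎

**Lemma 3:** Let $B\subset V$ have at least two sites. There are a set $H\subset B$ with $\pi(H)\ge\pi(B)/2$ and a partition of $B$ with cut at most $2\phi(H)\pi(H)$, each part of which is a single site or has mass at most $\pi(B)/2$.

**Proof:** Put $H_0=B$. As long as $H_t$ has at least two sites and mass greater than $\pi(B)/2$, remove from it a set $S_t$ attaining $\phi(H_t)$, and call the remainder $H_{t+1}$. The sets $S_t$ and the last remainder form the partition. Its cut is $\sum_t\phi(H_t)\pi(S_t)$. Let $H$ have the largest conductance among the sets $H_t$ from which something was removed. The cut is then at most $\phi(H)\pi(B)\le2\phi(H)\pi(H)$. ∎

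All our lower bounds come from one construction.

**Definition 6:** An *obstacle* on $H\subset V$ consists of a set $T\subset H$, numbers $\theta,\beta\in[0,1]$, and a *slope* $\eta\ge0$, such that every $x:H\to\{-1,0,1\}$ satisfies

$$\beta(m_++m_-)\le2\operatorname{cut}(x)+2\eta|z|. \tag{5}$$

Here $m_\pm=\pi(\{v\in T\mid x_v=\pm1\})$ and $z=(1-\theta)m_+-\theta m_-$. The *strength* of the obstacle is $\beta\pi(T)$.

**Lemma 4:** Suppose $\mathcal N$ carries at most $p$ obstacles, on disjoint sets, with total strength $s$ and with $\sum\eta_i^2\le1$. Then some problem of the form (2), with three values per site, has gap at least $s/64$.

**Proof:** Let $q$ be the largest power of two with $q\le p/2$. Keep the $q$ strongest obstacles, or all of them if there are fewer. Since $q>p/4$, their total strength $s'$ is at least $s/4$.

Let $A=\{-1,0,1\}^V$. For $x\in A$, let $z(x)\in E^q$ list the quantities $z$ of the retained obstacles, padded with zeros. Let $C(x)$ be the sum of the cuts of $x$ inside their sets $H_i$, and let $D(x)$ be the sum of the left sides of (5).

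Let $W$ be a $q\times q$ Hadamard matrix. Its entries are $\pm1$ and $W^TW=qI$, so $\|Wz\|\ge(\sum z_i^2)^{1/2}$. By (5) and the Cauchy–Schwarz inequality,

$$D\le2C+2\|Wz\|. \tag{6}$$

We take the $2q$ criteria

$$C(x)\pm\tfrac14(Wz(x))_j-\tfrac1{16}D(x),\qquad j=1,\dots,q,$$

and repeat some of them to obtain $p$ criteria. They have the form (2), since the term at a site $v$ has norm at most $5\pi_v/16$.

We have $h(0)=0$. By (6), the largest component of $h(x)$ is at least $\frac78C+\frac18\|Wz\|$. Thus $h(x)\le0$ forces $C=0$ and $Wz=0$, hence $D=0$ and $h(x)=0$. So $0\in L$.

Now let $x$ be random. On each retained $H_i$, let it be identically $1$ with probability $\theta_i$ and identically $-1$ otherwise. Elsewhere let it be zero. Then $C=0$, $D=s'$, and $z$ has expectation zero. Hence $h(x)$ has expectation $-s'\mathbf 1/16$, and the minimum of $P(\lambda)$ is at most $-s'/16$ for every $\lambda\in\Lambda$. ∎

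**Theorem 1:** For every network $\mathcal N$ and every $p\ge2$, with $\tau=\tau_p(\mathcal N)$,

$$\frac{\tau}{64}\ \le\ \Gamma_p(\mathcal N)\ \le\ 10\,\tau\log_2\frac{p\,\pi(V)}{\tau}\ \le\ 10\,\tau\log_2(np). \tag{7}$$

The upper estimates are rounding bounds. The lower estimate holds already for problems of the form (2) with three values per site.

**Proof:** *The lower estimate.* Let $H_i,\eta_i$ attain (3), and drop the index. Take $T=H$, $\theta=1/2$ and $\beta=\eta$. Then

$$m_++m_-=2\min(m_+,m_-)+2|z|.$$

The lighter of the sets $\{x=1\}$ and $\{x=-1\}$ has mass at most $\pi(H)/2$. Therefore $\operatorname{cut}(x)\ge\eta\min(m_+,m_-)$, and (5) holds. These obstacles have total strength $\tau$, so Lemma 4 applies.

*A consequence of (3).* Let $H_1,\dots,H_r$, $r\le p$, be any disjoint nonempty sets, with masses $m_i$ and conductances $\phi_i$. Put $J=\{i\mid\phi_i>m_i/\tau\}$. We claim that

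$$\sum_{i\notin J}\phi_im_i\le\tau,\qquad\sum_{i\in J}m_i^2\le\tau^2. \tag{8}$$

Put $\eta_i=\min(\phi_i,m_i/\tau)$ and $Q=\sum\eta_im_i$. Then $\sum\eta_i^2\le Q/\tau$. If $Q>\tau$, the numbers $\eta_i\sqrt{\tau/Q}$ are admissible in (3) and give the value $\sqrt{\tau Q}>\tau$, which is impossible. Hence $Q\le\tau$, and (8) follows.

*The upper estimate.* Given $y\in\operatorname{co}h(A_0)$, begin with the single block $V$ and a probability vector whose mean is $y$. Put $\ell=\log_2(p\pi(V)/\tau)$, so that $\ell\ge\log_2p\ge1$. We carry out the following steps $R=\lceil\ell\rceil$ times.

(a) By Lemma 2, reduce the mixed blocks to $B_1,\dots,B_r$, with $r\le p$.

(b) Choose $H_i\subset B_i$ by Lemma 3, or put $H_i=B_i$ if $B_i$ is a single site. Form $J$ as above. It contains the indices of all single sites.

(c) For $i\notin J$, split $B_i$ as in Lemma 3.

(d) For $i\in J$, make $B_i$ pure by drawing a point from $\alpha_{B_i}$, independently for different $i$.

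By (8), step (c) adds at most $2\tau$ to the cut of the partition. Only step (d) changes the mean $\mu$. To control this change, put

$$\Phi=\sum_{j=1}^p\exp\big((\mu^j-y^j)/\tau\big),$$

which initially equals $p$. Hoeffding's lemma [17] states that a random variable $Z$ with values in $[-a,a]$ satisfies $\mathbb E\exp(t(Z-\mathbb EZ))\le\exp(t^2a^2/2)$. By (8), $\sum_{i\in J}\pi(B_i)^2\le4\tau^2$. Hence step (d) multiplies $\Phi$ by at most $\exp(2)$ in expectation. In each round we fix an outcome for which the factor is at most $\exp(2)$.

After $R$ rounds, each mixed block is a single site or has mass at most $2^{-R}\pi(V)\le\tau/p$. Apply Lemma 2 once more. By (4), the squares of the masses of the remaining mixed blocks have sum at most $2\tau^2$. We can therefore make all of them pure while multiplying $\Phi$ by at most $\exp(1)$.

We now have a patchwork $\sigma$ with $\operatorname{cut}(\sigma)\le2R\tau$ and $\Phi\le p\exp(2R+1)$. Consequently

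$$F(\sigma)\le y+\tau(4R+1+\ln p)\mathbf 1\le y+10\,\ell\tau\mathbf 1.$$

Lemma 1 gives the middle inequality of (7). The last holds because $\tau\ge\max_v\pi_v\ge\pi(V)/n$. ∎

**Corollary:** Fix $p\ge2$. Along a sequence of networks, $\Gamma_p/\pi(V)$ fails to tend to zero if and only if, for some $c>0$, infinitely many of the networks contain a set $H$ with $\pi(H)\ge c\,\pi(V)$ and $\phi(H)\ge c$.

**Proof:** By (7), $\Gamma_p/\pi(V)\to0$ exactly when $\tau_p/\pi(V)\to0$. By (3), $\tau_p$ lies between $\max_H\min(1,\phi(H))\pi(H)$ and $p$ times this number. ∎

## II. An Application to Optimal Control

From now on we fix $\Delta\ge2$. A graph $G$ of maximum degree at most $\Delta$ is regarded as a network with $\pi_v=\Delta$, with $\kappa_{uv}=1$ on its edges, and with $\kappa_{uv}=0$ otherwise. The symbol $\asymp$ denotes equality up to positive factors independent of $n$ and $p$.

Two control problems illustrate Definition 2. Both have criteria $h=\int g$, where $g$ is a Borel function of the independent variable, the state and the control, with $\|g\|\le1/2$. The local costs $c_v$ are the integrals over unit cells.

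**The Lumped Problem:** Let $A$ be the set of admissible processes of a system $\dot w=f(t,w,u)$ on $[0,n]$, under arbitrary constraints. Assume that for any two admissible processes and any integer $0<k<n$, some admissible process agrees with the first on $[0,k]$ and with the second on $[k+1,n]$. Perform these transfers from left to right at the cuts of a patchwork. Each spoils one cell, at a cost of at most $\mathbf 1$. Hence this is a problem on a path.

**The Distributed Problem:** Let $A$ consist of the pairs $(w,u)$ satisfying

$$-\nabla^2w+f(\xi,w)=u\quad\text{on }[0,N]^d.$$

Here $f$ is continuous, $w$ is of class $C^2$, vanishes on the boundary and takes values in a given interval containing zero, and $u$ is unrestricted.

Take a smooth partition of unity $\{\chi_v\}$, with $\chi_v$ supported within distance $1/2$ of the cell $v$. Given a patchwork with states $w_v$, put $w=\sum_v\chi_vw_v$ and define $u$ by the equation. This process agrees with the patchwork on a cell unless a cut edge joins two of the cells meeting it. Each cut edge spoils at most $3^d$ cells. Hence $3^{-d}h$ defines a problem on the $d$-dimensional grid.

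To remove the logarithm from (7) in these cases we need two further rounding bounds.

**Lemma 5:** Let $K>0$ and $0\le a<1$. Suppose every set $B$ of at least two vertices of $G$ has a partition into parts of size at most $|B|/2$ which cuts at most $K|B|^a$ edges. Then

$$2\Delta p+K\sum_{t=1}^{\lfloor\log_2n\rfloor}\min(p,2^t)\,(2n/2^t)^a \tag{9}$$

is a rounding bound. For $p\le n$, it is $O(p\log n)$ if $a=0$, and $O(p^{1-a}n^a)$ if $a>0$, with constants depending on $K,a,\Delta$.

**Proof:** Start from the single block $V$. In round $t$, apply Lemma 2 and split every mixed block with more than $n/2^t$ vertices. There are at most $\min(p,2^t)$ such blocks. By induction, each has at most $2n/2^t$ vertices.

After the last round, all mixed blocks are single vertices. Apply Lemma 2 and make the remaining ones pure. This changes the mean by at most $2\Delta p$, which proves (9). For $a>0$, the terms of the sum decrease geometrically on both sides of $2^t=p$. ∎

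The *cutwidth* of $G$ is the least $w$ for which the vertices can be ordered so that at most $w$ edges leave each initial segment. We use two known results.

* Hobby and Rice [9]: for an integrable $E^p$-valued function $u$ on an interval, there is a step function $\epsilon$, with values $\pm1$ and at most $p$ changes of sign, such that $\int\epsilon u=0$.
* Spencer [7]: for any finite family of vectors $u_j\in E^p$ with $\|u_j\|\le1$, there are signs such that $\|\sum\epsilon_ju_j\|\le K_0\sqrt p$, where $K_0$ is an absolute constant.

**Lemma 6:** If $G$ has cutwidth $w$, then $2p(w+\Delta)$ is a rounding bound. If its components have at most $b$ vertices, then $2K_0\Delta b\sqrt p$ is a rounding bound.

**Proof:** Consider $2k$ patchworks, arranged in pairs $\sigma_j,\sigma_j'$, and put

$$u_{jv}=c_v(\sigma_j(v))-c_v(\sigma_j'(v)),\qquad\|u_{jv}\|\le2\Delta.$$

We first find maps $\epsilon_j:V\to\{-1,1\}$ such that

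$$\sum_j\operatorname{cut}(\epsilon_j)+\tfrac12\Big\|\sum_{j,v}\epsilon_j(v)u_{jv}\Big\|\le D, \tag{10}$$

where $D=p(w+\Delta)$ in the first case and $D=K_0\Delta b\sqrt p$ in the second.

In the first case, place the $u_{jv}$ on consecutive unit intervals, ordered first by $j$ and then by a vertex order of width $w$. Apply the Hobby–Rice theorem and move each change of sign to the nearest integer. This alters the sign on a set of length at most $p/2$, so the norm in (10) is at most $2p\Delta$. Each change of sign cuts at most $w$ edges.

In the second case, make each $\epsilon_j$ constant on components and apply Spencer's theorem to the sums over components.

Let $\rho_j$ agree with $\sigma_j$ where $\epsilon_j=1$ and with $\sigma_j'$ elsewhere. Let $\rho_j'$ make the opposite choices. Inspection of each edge gives

$$\operatorname{cut}(\rho_j)+\operatorname{cut}(\rho_j')\le\operatorname{cut}(\sigma_j)+\operatorname{cut}(\sigma_j')+2\operatorname{cut}(\epsilon_j).$$

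The total local cost of either new family differs from half the old total by $\pm\frac12\sum\epsilon_j(v)u_{jv}$. Keep the family with the smaller total cut. By (10), the average of $F$ over these $k$ patchworks exceeds its former average by at most $(D/k)\mathbf 1$.

If $y$ is a convex combination with dyadic coefficients, it is the average of $F$ over $2^m$ constant patchworks, for some $m$. Halving $m$ times leaves one patchwork with $F\le y+2D\mathbf 1$. The general case follows by passing to the limit, because there are only finitely many maps $V\to A_0$. ∎

**Theorem 2:** Fix $d\ge1$ and $\Delta\ge2d$. Let $G$ be the grid $\{1,\dots,N\}^d$, with $n=N^d\ge p^{1+d/2}$. Then

$$\Gamma_p(G)\asymp p^{1/d}\,n^{1-1/d}.$$

The upper estimate is a rounding bound, valid for all $2\le p\le n$.

**Proof:** For $d=1$, the upper estimate is Lemma 6. Let $d\ge2$, and let $B$ have at least two vertices. Tile the lattice by cubes of side $s=\lfloor(|B|/2)^{1/d}\rfloor$, translated at random. Each edge is cut with probability $1/s$, so some tiling cuts at most $d|B|/s$ edges of $B$. Thus Lemma 5 applies with $a=1-1/d$.

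For the lower estimate, put $q=\lfloor p^{1/d}\rfloor$ and $s=\lfloor N/q\rfloor\ge N/(2q)$. The grid contains $q^d\le p$ disjoint cubes of side $s$.

In such a cube, join each ordered pair of vertices by the shortest path which corrects the coordinates in order. An edge lies on at most $s^{d+1}/2$ of these paths. Hence a set $S$ containing at most half the cube has at least $2|S|/s$ boundary edges in it, and $\phi\ge2/(\Delta s)$.

Give each cube $\eta=1/(\Delta s)\le q/N$. Then

$$\sum\eta^2\le q^{d+2}/N^2\le p^{1+2/d}/n^{2/d}\le1.$$

Therefore $\tau_p\ge q^ds^{d-1}\ge2^{-d}p^{1/d}n^{1-1/d}$, and Theorem 1 applies. ∎

**Remark:** The Lumped Problem thus has gap $O(p)$ for every horizon, by Lemma 6. The Distributed Problem has gap $O(p^{1/d}N^{d-1})$ for $p\le N^d$, although its costs range over a scale of $N^d$. The lower estimate concerns the class of all problems on the grid, not these particular equations.

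## III. Classification of the Coupling Structures

We now identify the structures on which the gap is small. One obstacle is needed which the packing number does not detect.

**Lemma 7:** Let $d\ge100$, and suppose $G$ contains a subdivision of the complete binary tree of height $d$. Its vertex set carries an obstacle of strength $k=\lfloor d/100\rfloor$ and slope $2^{-d/2}$.

**Proof:** Let $T$ be the set of the $2^d$ leaves, and put $\beta=k/(\Delta2^d)$. Inequality (5) is immediate if $\operatorname{cut}(x)\ge k$ or $m_++m_-=0$. Consider the remaining maps $x$.

Write the indicator of $\{x=1\}$ at a leaf as its value at the root plus its increments along the tree, and sum over the leaves. The number of leaves below any edge is a power of two. Hence $m_+/\Delta$ is a sum of at most $k$ terms $\pm2^j$, $0\le j\le d$. The same holds for $m_-/\Delta$. The number of such sums is at most

$$\binom{2d+2+k}{k}\le\Big(\frac{3ed}{k}\Big)^k\le(300e)^{d/100}\le2^{d/10}.$$

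Thus the ratio $m_+/(m_++m_-)$ takes at most $2^{d/5}$ values. Choose $\theta\in[0,1]$ at distance at least $2^{-d/5}/4$ from all of them. Then $|z|\ge2^{-d/5}(m_++m_-)/4$, and so

$$\beta(m_++m_-)\le4k\,2^{-4d/5}|z|\le2\cdot2^{-d/2}|z|.$$

This is (5). ∎

We use the following facts from graph theory.

(G1) Graphs excluding a fixed forest as a minor have bounded pathwidth [18].

(G2) Graphs excluding a fixed planar graph as a minor have bounded treewidth [19]. A graph with $m$ vertices and treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves components of size at most $m/2$.

(G3) Graphs excluding any fixed minor have such a set of size $O(\sqrt m)$ [20].

(G4) For some $c>0$ and all large even $m$, there is a cubic graph on $m$ vertices in which every set $S$ with $|S|\le m/2$ has at least $c|S|$ boundary edges [21].

**Theorem 3:** Fix $p\ge2$, and let $\mathcal G$ be any family of graphs of maximum degree at most $\Delta$. Then $\sup_{G\in\mathcal G}\Gamma_p(G)<\infty$ if and only if $\mathcal G$ has bounded pathwidth.

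**Proof:** Suppose $G$ has a path decomposition with bags of size at most $b$. Order the vertices by the first bag containing them. If an initial segment ends at $v$, every edge leaving it has an end in the first bag containing $v$. Hence the cutwidth is at most $\Delta b$, and Lemma 6 bounds the gap.

If the pathwidth is unbounded, then by (G1) every complete binary tree is a minor of some member of $\mathcal G$. Since the tree has maximum degree three, that member contains a subdivision of it. By Lemmas 7 and 4, the gaps are unbounded. ∎

**Theorem 4:** Let $\mathcal G$ be a minor-closed class containing arbitrarily large graphs, and fix $\Delta\ge4$. Let $\Gamma(n,p)$ be the maximum of $\Gamma_p(G)$ over the graphs $G\in\mathcal G$ with at most $n$ vertices and maximum degree at most $\Delta$. For all $p\ge2$ and $n\ge p^2$, with constants depending only on $\mathcal G$ and $\Delta$, the order of $\Gamma(n,p)$ is as follows.

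| Case | The class $\mathcal G$ contains | $\Gamma(n,p)\asymp$ |
|---|---|---|
| (i) | not all paths | $\sqrt p$ |
| (ii) | all paths, but not all trees | $p$ |
| (iii) | all trees, but not all planar graphs | $p\log n$ |
| (iv) | all planar graphs, but not all graphs | $\sqrt{pn}$ |
| (v) | all graphs | $n$ |

The upper estimates are rounding bounds. The lower estimates hold already for problems of the form (2) with three values per site.

**Proof:** Every nonempty graph has $\Gamma_p\ge\Delta/64$, by (4) and (7). The lower estimates therefore need proof only for large $n$.

(i) Graphs of bounded degree without long paths have components of bounded size, so Lemma 6 gives the upper estimate. The graph with $p$ vertices and no edges belongs to $\mathcal G$ and has $\tau_p=\Delta\sqrt p$. Theorem 1 gives the lower estimate.

(ii) By (G1) and the proof of Theorem 3, the cutwidth is bounded. Lemma 6 gives the upper estimate, and Theorem 2 with $d=1$ gives the lower one.

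(iii) Apply (G2) to an induced subgraph on at least two vertices. Take the removed vertices, singly, and the remaining components as parts. This cuts a bounded number of edges, so Lemma 5 applies with $a=0$.

For the lower estimate, put $r=\lfloor p/2\rfloor$, and let $d$ be the largest integer with $r2^{d+1}\le n$. Since $n\ge p^2$,

$$2^d>\frac n{4r}\ge\max\Big(r,\frac{\sqrt n}2\Big).$$

For large $n$ we have $d\ge100$. The disjoint union of $r$ complete binary trees of height $d$ belongs to $\mathcal G$ and has at most $n$ vertices. The obstacles of Lemma 7 satisfy $\sum\eta_i^2=r2^{-d}\le1$. Lemma 4 now gives a gap of at least $r\lfloor d/100\rfloor/64$, which has order $p\log n$.

(iv) By (G3), Lemma 5 applies with $a=1/2$. The lower estimate is Theorem 2 for the square grid of side $\lfloor\sqrt n\rfloor\ge p$.

(v) Any constant patchwork shows that $2\Delta n$ is a rounding bound. By (G4), $\tau_p$ has order $n$ for a suitable cubic graph, and Theorem 1 applies. ∎

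**Remark:** The logarithm in Theorem 1 cannot be replaced by a function of smaller order in $n$. Consider the forests used in case (iii). A set $H$ of at least two vertices is either disconnected or has an edge whose removal leaves at least $|H|/4$ vertices on each side. Hence $\phi(H)\pi(H)\le4$, and $\tau_p\le\Delta p$. The gap nevertheless has order $p\log n$.

## Conclusion

For the problems of Definition 2, the worst error of weighted sums is governed by the expansion of the coupling. All the upper estimates are rounding bounds, so Lemma 1 also tells how to recover the Pareto costs. When $h(A)$ is compact, each is matched or bettered, up to the stated error and an arbitrary $\varepsilon>0$, by patching at most $p$ solutions of a single problem with strictly positive weights. Unlike the density theorem of [1], this is a statement about costs and does not assert closeness of the decisions.

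Theorem 1 determines the gap of an individual network only up to a logarithm. For graphs of bounded degree, Theorem 3 suggests that $\Gamma_2$ may always have the order of one plus the pathwidth. We have proved the upper half of this statement and leave the lower half open.
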